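# PROBABILITY-CONSTRAINED ESTIMATION OF RANDOM GAUSSIAN PARAMETERS AT ALL PROBABILITY LEVELS AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real Gaussian vector $x$ is observed through an arbitrary known matrix in Gaussian noise. A probability-constrained estimator controls one preselected quantile of the mean squared error (MSE), regarded as a function of $x$. We ask which whole curves of quantiles a single, possibly nonlinear, estimator can guarantee. For concave curves, the answer is those that linear filters can guarantee under covariance mismatch when an oracle reveals the covariance of the observation. This equivalence holds up to a factor $1+\varepsilon$ in the MSE, a constant factor in the outage probability, and an explicit remainder that is of lower order in the dimension for well-conditioned models of any rank. Selecting the probability is unnecessary when no direction dominates the error. In contrast, in some large underdetermined models every estimator loses 15% at some level. For all models and outage probabilities $\delta\le 1/e$, we also characterize all attainable curves up to absolute constants. The worst-case price of not selecting $\delta$ is $(2+o(1))\ln\ln(1/\delta)$.

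## 1. INTRODUCTION

Since the work of Wiener [1], much of estimation theory has dealt with the linear model

$$y=Hx+w. \tag{1}$$

Here $H$ is a known real $m\times n$ matrix, and $x\sim N(0,C_x)$ and $w\sim N(0,C_w)$ are independent, with known positive definite covariances. For a given realization of $x$, an estimator $\hat x(y)$ has the MSE $R=E_w\|\hat x-x\|^2$.

The Wiener filter minimizes the average of $R$, and minimax estimators [2], [3] minimize its maximum over an ellipsoid. Vorobyov, Eldar, Nemirovski and Gershman [4] proposed to minimize a quantile of $R$, which suits a signal that is random but not ergodic. They designed a linear filter for this criterion by the safe convex approximation of [5].

That filter depends on a probability chosen in advance. Its purpose, however, is to perform well for typical and for unfavorable signals together, and this is how it is assessed in [4]. The object of interest is therefore the whole *outage curve*

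$$q(t)=\inf\{b\ge0:\ \Pr\nolimits_x\{R>b\}\le e^{-t}\},\qquad t=\ln(1/\delta). \tag{2}$$

Let $q^*(t)$ be the infimum of $q(t)$ over all measurable estimators, taken separately for each $t$. We study which curves one estimator can attain, with no rank or commutation assumption on the model.

- **Sharp characterization of concave curves** (Theorems 1 and 2). A concave bound on $q$ is attainable if and only if it is attainable by linear filters that are told the covariance of $y$. The tolerances are a factor $1+\varepsilon$, a constant shift of $t$, and an explicit additive remainder.
- **An obstruction** (Section 3). In some large underdetermined models the remainder is negligible, yet no estimator has $q\le1.15\,q^*$ at all levels.
- **All curves in all models** (Theorems 3 and 4). For $t\ge1$ and up to absolute constants, the best curves form an explicit one-parameter family. One estimator always achieves $q(t)\le((2+\varepsilon)\ln t+c_\varepsilon)q^*(t)$, and the constant 2 is optimal.

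Filters that are minimax over one relative entropy ball are studied in [6], [7]. Compromises between Bayes and minimax performance go back to [8], and are analyzed for a scalar parameter in [9], [10]. Our constant 2 has the same origin as the one in [9]. The closest theory is adaptation to an unknown parameter set. It includes sharp adaptation over ellipsoids [11], logarithmic losses for linear functionals [12]–[14], and oracle inequalities for spectral regularization [15]. We borrow the selection rule of [12] and the change of measure of [13]. To our knowledge, the attainable curves (2) have not been characterized before.

With many independent samples, universal strategies can be based on the empirical distribution [16]. In (1) there is only one observed vector, and its covariance cannot be estimated. Our main step shows that the benefit of knowing this covariance can be obtained nevertheless.

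Section 2 states and proves the results. Section 3 gives the underdetermined example, and Section 4 concludes.

## 2. ATTAINABLE OUTAGE CURVES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(p)}$ for the Schatten $p$-norm. Constants denoted by $c$ are absolute, and $c_\varepsilon,c_\alpha$ depend only on their subscripts. Their values may change between occurrences.

### 2.1. Problem formulation

Choose a square matrix $L$ with $LL^T=C_x$, and write

$$x=L\xi,\qquad z=C_w^{-1/2}y=A\xi+\eta,\qquad A=C_w^{-1/2}HL,$$

where $\xi,\eta$ are independent and standard Gaussian. Let $\pi$ be the law of $\xi$. For a linear filter $\hat x=Gz$, put $B_G=L-GA$. If $\xi$ has second moment matrix $\Sigma$ in place of $I$, the average MSE of this filter is

$$e(G,\Sigma)=\|G\|_F^2+\mathrm{Tr}\{B_G\Sigma B_G^T\}.$$

Its unique minimizer is the Wiener filter for $\Sigma$, whose error covariance is

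$$B_G\Sigma B_G^T+GG^T=P(\Sigma)\triangleq L(\Sigma^{-1}+A^TA)^{-1}L^T. \tag{3}$$

The Kullback–Leibler divergence of $N(0,\Sigma)$ from the standard Gaussian law is $d(\Sigma)=\frac12(\mathrm{Tr}\{\Sigma-I\}-\ln\det\Sigma)$. Define

$$V(t)=\min_G\max_{d(\Sigma)\le t}e(G,\Sigma)=\max_{d(\Sigma)\le t}\mathrm{Tr}\,P(\Sigma). \tag{4}$$

This function is positive, nondecreasing and concave. For $t>0$, Lagrange duality turns the inner maximum into

$$\|G\|_F^2+\inf_{\gamma>2\|B_G\|^2}\Big\{\gamma t-\frac\gamma2\ln\det(I-2B_G^TB_G/\gamma)\Big\}.$$

Thus $V(t)$ is the value of the safe approximation in [4], and $q^*\le V$.

We use three standard facts.

- **(F1)** A law $Q$ with second moment matrix $\Sigma$ satisfies $d(\Sigma)\le \mathrm{KL}(Q\|\pi)$.
- **(F2)** A vector with law $Q$ can be written as $\xi_0+\theta$ with $\xi_0\sim\pi$ and $E\|\theta\|^2\le2\,\mathrm{KL}(Q\|\pi)$ [17].
- **(F3)** For standard Gaussian $g$ and $u\ge0$, $\Pr\{\|Xg\|>\|X\|_F+u\|X\|\}\le e^{-u^2/2}$.

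Taking $\Sigma=I+2tvv^T$ with a unit vector $v$ for the lower bound, and using (F2) for the upper bound, we get

$$\|G\|_F^2+\|B_G\|_F^2+2t\|B_G\|^2\le\max_{d(\Sigma)\le t}e(G,\Sigma)\le\|G\|_F^2+\big(\|B_G\|_F+\sqrt{2t}\,\|B_G\|\big)^2. \tag{5}$$

The error in the single worst direction is measured by

$$W(t,\ell)=\|L(I/t+A^TA/\ell)^{-1}L^T\|=\max\{\|L\theta\|^2:\ \|\theta\|^2/t+\|A\theta\|^2/\ell\le1\}.$$

This function is nondecreasing in each argument and homogeneous of degree one. By (3), the Wiener filter $F$ for $(t/\ell)I$ satisfies

$$tB_FB_F^T+\ell FF^T\preceq W(t,\ell)\,I. \tag{6}$$

From $L\theta=B_G\theta+GA\theta$, (5) and (6), we obtain

$$W(t,1)\le V(t)\le\big(\sqrt{V(0)}+\sqrt{2tW(1,1)}\big)^2. \tag{7}$$

If $d(\Sigma)\le t$ and $t\ge1$, then (F2) gives $\|\Sigma\|\le(1+\sqrt{2t})^2\le6t$. Hence

$$\|P(\Sigma)\|\le6W(t,1). \tag{8}$$

**Definition:** A nondecreasing function $r$ on $[0,\infty)$ is an *oracle curve* if for every $\Sigma_0\succ0$ there is a matrix $G$ such that

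$$e(G,\Sigma)\le r(d(\Sigma))\quad\text{for all }\Sigma\succ0\text{ with }A\Sigma A^T=A\Sigma_0A^T. \tag{9}$$

The filter in (9) may depend on the covariance $I+A\Sigma A^T$ of the observation. By (4), every oracle curve satisfies $r\ge V$.

The remainder in our characterization is governed by

$$\rho(t)=\min\big\{W(t,1),\ \|L(A^TA)^+L^T\|_F\big\},$$

where $^+$ denotes the pseudoinverse. Note that $\rho(at)\le a\rho(t)$ for $a\ge1$. Call a family of models *well conditioned* if the eigenvalues of $C_x$ and the nonzero singular values of $A$ stay in a fixed compact subset of $(0,\infty)$. Then $\rho(t)=O(\sqrt n)$, while $V(t)$ is at least of order $n$, whatever the rank of $H$.

### 2.2. Necessary condition

The guarantees that the method of [4] gives for a fixed filter are concave in $t$, and so are the multiples of $V$. For such curves, condition (9) is necessary with no additive remainder.

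**Theorem 1:** Let $r$ be concave and nondecreasing. If some estimator satisfies $q(t)\le r(t)$ for all $t\ge0$, then $t\mapsto r(t+\sqrt{2t}+1)$ is an oracle curve.

**Proof:** Let $\mathrm{KL}(Q\|\pi)=t$, and let $b_0+b_1s$ be a supporting line of $r$ at $s=t+\sqrt{2t}+1$. If $b_1>0$, then under $\pi$ the variable $(R-b_0)/b_1$ is stochastically smaller than a standard exponential variable. The variational inequality for relative entropy gives, for $0<\lambda<1$,

$$E_Q\frac{R-b_0}{b_1}\le\frac{t-\ln(1-\lambda)}{\lambda}\le\frac t\lambda+1+\frac{\lambda}{2(1-\lambda)}.$$

The infimum of the right side is $t+\sqrt{2t}+1$. Therefore

$$E_QR\le r(t+\sqrt{2t}+1). \tag{10}$$

If $b_1=0$, then $R\le b_0$ almost surely, and (10) holds as well.

All priors $Q=N(0,\Sigma)$ appearing in (9) induce the same law of $z$. Let $Gz$ be the $L^2$ projection of $\hat x$ on the linear functions of $z$ under this law. Since $E_Q[x\mid z]$ is linear, $\hat x-Gz$ is orthogonal to $Gz-x$ under each such prior. Thus $e(G,\Sigma)\le E_QR$, and (10) completes the proof. □

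### 2.3. Sufficient condition

We now allow $(\xi,\eta)$ to have an arbitrary joint law $\mu$, keeping $x=L\xi$ and $z=A\xi+\eta$. The *signal divergence* of $\mu$ is $\mathrm{KL}(\mu_\xi\|\pi)$. Its *noise divergence* is $E_\mu\mathrm{KL}(\mu_{\eta|\xi}\|N(0,I))$. Both are convex in $\mu$.

The first lemma shows that (9) is stable under perturbations of the noise.

**Lemma 1:** Let $r$ be an oracle curve, $T,h\ge1$ and $\alpha\in(0,1)$. Let finitely many laws $\mu_k$ induce the same law of $z$. Suppose that $\mu_k$ has signal divergence at most $t_k\le T$ and noise divergence at most $h$. Then, for any probability weights $\lambda_k$, there is a matrix $G$ with

$$\sum_k\lambda_kE_{\mu_k}\|Gz-x\|^2\le\sum_k\lambda_kr(t_k)+\alpha r(T)+c_\alpha h\rho(T).$$

**Proof:** Write $\bar r=r(T)$, $\rho=\rho(T)$, $\Sigma_k=E_{\mu_k}\xi\xi^T$ and $\mathcal L_k(G)=E_{\mu_k}\|Gz-x\|^2$. It is enough to obtain $c\alpha$ in place of $\alpha$.

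Apply (F2) to $\xi$, and to $\eta$ conditionally on $\xi$. Under $\mu_k$ this gives

$$\xi=\xi_0+\theta,\quad\eta=\eta_0+\nu,\qquad E\|\theta\|^2\le2T,\quad E\|\nu\|^2\le2h, \tag{11}$$

where $\xi_0,\eta_0$ are standard Gaussian and $\eta_0$ is independent of $(\xi,\xi_0)$. In particular,

$$\sqrt{\mathcal L_k(G)}\le\sqrt{e(G,\Sigma_k)}+\sqrt{2h}\,\|G\|. \tag{12}$$

Also $d(\Sigma_k)\le t_k$ by (F1).

*Case 1: $\rho=W(T,1)$.* Here we use only $r\ge V$. Let $G_k$ attain $V(t_k)$. It is the Wiener filter for the maximizer in (4), so (3) and (8) give $\|G_k\|^2\le6\rho$. By (12),

$$\mathcal L_k(G_k)\le\big(\sqrt{V(t_k)}+\sqrt{12h\rho}\big)^2.$$

Let $F$ be the filter in (6) for $(T,1)$. For a matrix $D$, put $|D|_z^2=E\|Dz\|^2$ under the common law of $z$, and $|D|_0^2=\|DA\|_F^2+\|D\|_F^2$. With $z_0=A\xi_0+\eta_0$ and $e_0=B_F\xi_0-F\eta_0$, we have

$$E_{\mu_k}\langle Dz,x-Fz\rangle-E\langle Dz_0,e_0\rangle=E\langle Dz,B_F\theta-F\nu\rangle+E\langle DA\theta,B_F\xi_0\rangle+E\langle D\nu,e_0\rangle,$$

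because $\eta_0$ is independent of $\theta$. Put $\kappa=\sqrt{8h\rho}$. By (6), (11) and the Cauchy–Schwarz inequality, the three terms are at most $\kappa|D|_z$, $\sqrt{2\rho}\,\|DA\|_F$ and $\sqrt{2h\rho}\,\|D\|_F$ in absolute value. Neither $E\langle Dz,Fz\rangle$ nor $E\langle Dz_0,e_0\rangle$ depends on $k$. Hence

$$(E_{\mu_j}-E_{\mu_k})\langle Dz,x\rangle\le2\kappa(|D|_z+|D|_0).$$

Take $G=\sum_k\lambda_kG_k$ and $D_{jk}=G_j-G_k$. Since $e(G_k,I)\le\bar r$, we have $|D_{jk}|_0\le2\sqrt{\bar r}$. Expanding the squares,

$$\sum_k\lambda_k\big(\mathcal L_k(G)-\mathcal L_k(G_k)\big)=\sum_{j,k}\lambda_j\lambda_k\Big[(E_{\mu_j}-E_{\mu_k})\langle D_{jk}z,x\rangle-\tfrac12|D_{jk}|_z^2\Big]\le2\kappa^2+4\kappa\sqrt{\bar r}.$$

The claim follows from $\sqrt{h\rho\bar r}\le\alpha\bar r+h\rho/\alpha$.

*Case 2: $\rho=\|FF^T\|_F$, where now $F=LA^+$.* Rotate coordinates so that $\xi=(\xi',\xi'')$, $A=[A',0]$ with $A'$ injective, and $L=[L',L'']$. Then

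$$B_G\xi=(F-G)A\xi+L''\xi''.$$

Let $\Sigma_k'$ be the block of $\Sigma_k$ belonging to $\xi'$, and put $S_k=A\Sigma_kA^T$. Choose $j$ minimizing $d(\Sigma_j')$. Let $G$ satisfy (9) for $\Sigma_0=\Sigma_j$, and put $D=F-G$. Applying (9) to $\Sigma_j'\oplus I$ gives

$$\|G\|_F^2+\mathrm{Tr}\{DS_jD^T\}\le\bar r.$$

We first remove the dominant directions of $G$. Put $n_2=\lceil h/\alpha^4\rceil$ and $n_1=\lceil n_2/\alpha^2\rceil$. Let $\Pi_1$ project on the $n_1$ leading eigenvectors of $DS_jD^T$. Let $\Pi$ project on the span of these and of the $n_2$ leading left singular vectors of $G$. If there are fewer vectors, take all of them. Define

$$\tilde G=\Pi F+(I-\Pi)G,\qquad\tilde D=F-\tilde G=(I-\Pi)D.$$

We have $\|F\|^2\le\|F\|_{(4)}^2=\rho$, $\|(I-\Pi)G\|^2\le\bar r/n_2$ and $\|(I-\Pi)G\|_{(4)}^2\le\bar r/\sqrt{n_2}$. Consequently,

$$\begin{gathered}\|\tilde G\|_F^2\le\|G\|_F^2+c_\alpha h\rho,\qquad \sqrt h\,\|\tilde D\|_{(4)}^2\le2h\rho+2\alpha^2\bar r,\\ h\max\{\|\tilde G\|^2,\|\tilde D\|^2\}\le2h\rho+2\alpha^4\bar r.\end{gathered} \tag{13}$$

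Next we compare $S_k$ with $S_j$. Join the representations (11) for $\mu_j$ and $\mu_k$ so that they share the same $z$. For $i=j,k$, the vector $z^i=A\xi^i+\eta_0^i$ has second moment $S_i+I$. The difference $v=z^k-z^j$ satisfies $E\|v\|^2\le8h$, and

$$S_k-S_j=E\{v(z^k)^T\}+E\{z^jv^T\}.$$

Split each $z^i$ into its two summands. For the signal parts use the Cauchy–Schwarz inequality. For the noise parts use $\|E\{v(\eta_0^i)^T\}\|_F^2\le8h$ and Hölder's inequality for Schatten norms. With $\Delta=\|\tilde D(S_k-S_j)\tilde D^T\|_{(1)}$ and $b_i^2=\mathrm{Tr}\{\tilde DS_i\tilde D^T\}$, this yields

$$\Delta\le\sqrt{8h}\,\big(\|\tilde D\|(b_j+b_k)+2\|\tilde D\|_{(4)}^2\big).$$

Since $b_j^2\le\bar r$ and $b_k^2\le\bar r+\Delta$, (13) implies $\Delta\le c(\alpha^2\bar r+h\rho/\alpha^2)$.

Let $X=(I-\Pi_1)DS_jD^T(I-\Pi_1)$. Then $X\preceq DS_jD^T$ and $\|X\|\le\bar r/n_1$. If $u\sim N(0,X)$, then $(I-\Pi)u$ has covariance $\tilde DS_j\tilde D^T$, and $E\|\Pi u\|^2\le n_2\|X\|\le\alpha^2\bar r$.

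Now let $\xi\sim N(0,\Sigma_k)$. Positive semidefinite matrices satisfy $\|Y^{1/2}-Z^{1/2}\|_F^2\le\|Y-Z\|_{(1)}$ [18]. We can therefore generate $u\sim N(0,X)$ from $\xi'$ and independent randomness so that

$$E\|u-\tilde DA\xi\|^2\le2\Delta+2\alpha^2\bar r. \tag{14}$$

Take an independent $u_1\sim N(0,DS_jD^T-X)$. Draw $\zeta\sim N(0,\Sigma_j')$ from its conditional law given $DA'\zeta=u+u_1$. Then $\zeta$ and $\xi''$ are conditionally independent given $\xi'$. By the chain rule and convexity, the divergence of $(\zeta,\xi'')$ from $\pi$ is at most

$$d(\Sigma_j')+d(\Sigma_k)-d(\Sigma_k')\le t_k.$$

Its second moment matrix has first block $\Sigma_j'$. Thus (F1) and (9) give

$$\|G\|_F^2+E\|u+L''\xi''\|^2\le\|G\|_F^2+E\|u+u_1+L''\xi''\|^2\le r(t_k).$$

Combining this with (14), (13) and (12), we obtain $\mathcal L_k(\tilde G)\le r(t_k)+c\alpha\bar r+c_\alpha h\rho$ for every $k$. □

The next lemma removes the oracle. The idea is to partition the observations according to the posterior distribution of the level. After rounding, all levels induce the same law of $z$ inside each cell, and the number of cells does not depend on the dimension.

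Let $\mathcal M(t,h)$ be the set of laws $\mu$ such that $\mu_\xi$ has density at most $e^t$, and $\mu_{\eta|\xi}$ has density at most $e^h$, relative to the standard Gaussian laws.

**Lemma 2:** Let $r$ be a concave oracle curve, $T,h\ge1$, $\alpha\in(0,1)$ and $\tau\ge c_\alpha$. There is an estimator such that, for all $t\in[0,T]$ and $\mu\in\mathcal M(t,h)$,

$$E_\mu\|\hat x-x\|^2\le r(t+\tau)+\alpha r(T+\tau)+c_\alpha h\rho(T).$$

**Proof:** Put $N=\lceil1/\alpha\rceil$ and $\bar r=r(T+\tau)$. Consider the integers $k\le N$ with $k\bar r/N\ge r(\tau)$. For each of them, let $t_k$ be the largest $t\le T$ with $r(t+\tau)\le k\bar r/N$. After rescaling $\alpha$, it suffices to achieve

$$E_\mu\|\hat x-x\|^2\le k\bar r/N+c\alpha\bar r+c_\alpha h\rho(T)\quad\text{for all }k\text{ and }\mu\in\mathcal M(t_k,h). \tag{15}$$

Let an adversary choose a random index $K$ and laws $\mu_k\in\mathcal M(t_k,h)$, and draw $(\xi,\eta)$ from $\mu_K$. The joint densities of $(K,\xi,\eta)$ form a convex weak\* compact subset of $L^\infty$. For estimators that are square integrable in model (1), the payoff $E\{\|\hat x-x\|^2-K\bar r/N\}$ is linear and weak\* continuous in this density, and convex in $\hat x$. By the minimax theorem [19], the infimum and maximum can be exchanged. It is therefore enough to bound the payoff by $c\alpha\bar r+c_\alpha h\rho(T)$ with an estimator that knows the adversary's choice.

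Round each posterior tail probability $\Pr\{K\ge k\mid z\}$ up to a multiple of $1/N$. Let $\sigma=\sigma(z)$ be the vector of rounded values. It takes at most $(N+1)^N$ values. By quantile coupling, there is a randomized function $K'\ge K$ of $(K,z)$ whose conditional tail probabilities given $z$ are $\sigma$. It has three properties:

- $EK'\le EK+1$.
- Given $\sigma$, the variables $K'$ and $z$ are independent.
- Every nonzero value of $\Pr\{K'=k\mid\sigma\}$ is at least $1/N$.

Let $\iota=-\ln\Pr\{K',\sigma\mid K\}$, evaluated at the realized values. Since $p\ln^2p\le1$ on $(0,1]$, we have $E\iota^2\le N(N+1)^N$. Put $\iota_\sigma=\max_kE[\iota\mid K'=k,\sigma]$, the maximum being over values of positive probability. Then $\iota_\sigma\le NE[\iota\mid\sigma]$, so $E\iota_\sigma^2\le c_\alpha$.

Conditioning $\mu_j$ on an event of probability $e^{-s}$ gives a law with signal divergence at most $t_j+s$. By the chain rule, its noise divergence is at most $h+s$. Since $K\le K'$, convexity shows that the law of $(\xi,\eta)$ given $(K'=k,\sigma)$ has divergences at most $t_k+\iota_\sigma$ and $h+\iota_\sigma$.

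For fixed $\sigma$, these laws all induce the same law of $z$. Lemma 1 supplies a filter $G_\sigma$, and averaging over $\sigma$ gives

$$E\|G_{\sigma(z)}z-x\|^2\le E\big\{r(t_{K'}+\iota_\sigma)+\alpha r(T+\iota_\sigma)+c_\alpha h(1+\iota_\sigma)^2\rho(T)\big\}.$$

Concavity gives $r(t+s)\le r(t+\tau)+s\bar r/\tau$ for $t\le T$. If $\tau$ is large enough in terms of $\alpha$, the right side is at most $(EK)\bar r/N+c\alpha\bar r+c_\alpha h\rho(T)$. This proves (15). □

**Theorem 2:** Let $r$ be a concave oracle curve and $\varepsilon\in(0,1)$. There is one estimator such that

$$q(t)\le(1+\varepsilon)\,r(t+c_\varepsilon)+c_\varepsilon\,\rho(t)\ln(et)\qquad\text{for all }t\ge1. \tag{16}$$

**Proof:** We combine the estimators of Lemma 2 by Lepski's rule [12]. Choose an integer $j_0$ with $(j_0+2)4^{-j_0}\le\varepsilon^2/8$, and put $\alpha=\varepsilon^24^{-j_0}/64$. With $c_\alpha$ from Lemma 2, let $\tau=\max\{c_\alpha,j_0/\varepsilon\}$ and $h=3+\ln(1/\varepsilon)$. For $t\ge1$, define

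$$\hat r(t)=r(t+\tau)+(c_\alpha h/\alpha)\rho(t)\ln(et).$$

This function is continuous and nondecreasing, and $\hat r(2t)\le4\hat r(t)$. It is unbounded, because $\rho>0$ if $A\ne0$, and $V$ is unbounded if $A=0$. Let $r_j=4^j\hat r(1)$, and let $T_j$ be the largest solution of $\hat r(T_j)=r_j$. Then $T_0\ge1$ and $T_{j+1}\ge2T_j$.

Let $\hat x_j$ be the estimator of Lemma 2 for $T_j$ and $h_j=h\ln(eT_j)$. Note that $e^{-h_j}\le\varepsilon8^{-j}$. Let $J$ be the smallest $j$ such that

$$\|\hat x_{l+1}-\hat x_l\|\le\varepsilon\sqrt{r_l}\quad\text{for all }l\ge j.$$

Set $\hat x=\hat x_J$, or $\hat x=0$ if there is no such $j$.

Fix $t\ge1$, and let $i$ be the first index with $T_i\ge t$. Then $\hat r(t)\le r_i\le4\hat r(t)$. For $j\ge i$ we have $t+j-i\le T_j$, and we put

$$b_j=r(t+j-i+\tau)+2\alpha r_j.$$

Outside a set of $\xi$ of probability at most $e^{-(t+j-i)}$, the mean of $\|\hat x_j-x\|^2$ is at most $b_j$ under every noise density bounded by $e^{h_j}$. Otherwise, conditioning $\xi$ on the exceptional set and using the maximizing densities would contradict Lemma 2.

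Hence, outside a set of $\xi$ of probability at most $e^{1-t}$, the following hold for all $j\ge i$ and all noise events $\mathcal E$:

$$\Pr\nolimits_\eta\{\|\hat x_j-x\|^2>b_j\}\le e^{-h_j},\qquad E_\eta\{\|\hat x_j-x\|^2\mathbf 1_{\mathcal E}\}\le b_j\big(\Pr\nolimits_\eta\{\mathcal E\}+e^{-h_j}\big). \tag{17}$$

Fix such a $\xi$. By concavity, $b_j\le(1+(j-i)/\tau)\hat r(t)+2\alpha r_j$. Our choice of constants then gives

$$b_j\le(1+2\varepsilon)\hat r(t)\quad(i\le j\le i+j_0),\qquad b_l\le b_{l+1}\le\varepsilon^2r_l/4\quad(l\ge i+j_0).$$

By (17), the comparison at an index $l\ge i+j_0$ fails with probability at most $2\varepsilon8^{-l}$. Thus $J$ is almost surely finite, and $\Pr_\eta\{J=l+1\}\le2\varepsilon8^{-l}$ for these $l$.

Put $J'=\max\{J,i\}$. Summing (17) over the events $\{J'=j\}$ gives

$$E_\eta\|\hat x_{J'}-x\|^2\le(1+c\varepsilon)\hat r(t).$$

Moreover, $\|\hat x_J-\hat x_{J'}\|\le\varepsilon\sum_{l<i}\sqrt{r_l}\le2\varepsilon\sqrt{\hat r(t)}$. Therefore $q(t-1)\le(1+c\varepsilon)\hat r(t)$. Replacing $t$ by $t+1$ and rescaling $\varepsilon$ proves (16). □

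For nonnegative concave $r$, we have $r(t+\sqrt{2t}+1)\le(1+\varepsilon)r(t+c_\varepsilon)$. Theorems 1 and 2 are thus converse to each other within the tolerances in (16). In well-conditioned models, the remainder is negligible whenever $\ln t=o(\sqrt n)$.

### 2.4. Arbitrary curves and the worst-case price

When a few directions dominate the error, the remainder in (16) need not be small. We now treat all models and all curves. The first lemma compares $q^*$ with $V$ at a single level.

**Lemma 3:** For $t\ge1$ and $\varepsilon\in(0,1)$:

1. $q^*(t)\ge V(t)/c$.
2. $q^*(t)\ge(1-\varepsilon)V(t)-c_\varepsilon W(t,1)$.
3. $q^*(t)\ge(1-\varepsilon)V(\beta t)$ if $0<\beta\le1/c_\varepsilon$ and $t\ge1/\beta$.

**Proof:** Fix an estimator with $q(t)<\infty$, and let $S=\{\xi:R\le q(t)\}$. For $s<t$, let $\Sigma$ attain $V(s)$ in (4), and put $Q=N(0,\Sigma)$ and $p=Q(S)$. Data processing gives $s\ge(1-p)t-\mathsf H(p)$, where $\mathsf H$ is the binary entropy. Consequently,

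$$p+\mathsf H(p)\ge1-s/t,\qquad1-p\le(s+\ln2)/t. \tag{18}$$

Under $Q$, the posterior of $x$ is Gaussian with covariance $P=P(\Sigma)$. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set [20]. Thus $|\hat x_i-x_i|$ stochastically dominates $\sqrt{P_{ii}}\,|g|$, where $g\sim N(0,1)$. Let $\varphi(p)$ be the smallest value of $E\{g^2\mathbf 1_{\mathcal E}\}$ over events of probability $p$. Then

$$p\,q(t)\ge E_Q\{\|\hat x-x\|^2\mathbf 1_S\}\ge\varphi(p)V(s).$$

Taking $s=t/2$ in (18) proves part 1. Taking $s=\beta t$ proves part 3, since $\varphi(p)\to1$ as $p\to1$.

Likewise, $\|\hat x-x\|^2$ stochastically dominates the squared norm $Y$ of an $N(0,P)$ vector. Hence

$$p\,(V(s)-q(t))\le E(V(s)-Y)_+\le\sqrt{2\|P\|V(s)}.$$

Take $s=(1-\varepsilon/2)t$. Then (8), (18) and the concavity of $V$ give part 2. □

The upper bounds come from an explicit estimator that uses successive projections.

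**Lemma 4:** For $j\ge0$, let $t_j\in[1,\infty]$ satisfy $t_{j+1}\ge t_j+1$, and let $b_j,\ell_j\ge0$ tend to infinity. Let filters $G_j$, with $B_j=B_{G_j}$, satisfy

$$\|G_j\|_F^2+\|B_j\|_F^2+2t_j\|B_j\|^2\le b_j, \tag{19}$$

where $t_j=\infty$ requires $B_j=0$. Put $u_0=G_0z$. Let $u_j$ be the projection of $u_{j-1}$ on the ball with center $G_jz$ and radius $3\sqrt{b_j}+\sqrt{2\ell_j}\|G_j\|$. Then $u_j$ is eventually constant. Its limit $\hat x$ satisfies, for every $i$ and finite $t\le t_i$,

$$\sqrt{q(t)}\le\sqrt{2\ell_i}\,\|G_i\|+6\sqrt{b_i}+\sum_{j>i}\sqrt{2b_je^{-\ell_j}}. \tag{20}$$

**Proof:** Once $2\ell_j\ge\|z\|^2$, the $j$th ball contains the ball of radius $3\sqrt{b_j}$ about the origin. So $\|u_j\|$ is eventually nonincreasing, and then $u_j$ is eventually constant.

By (F3), $\|B_j\xi\|\le2\sqrt{b_j}$ for all $j\ge i$, except with probability at most $\sum_{j\ge i}e^{-2t_j}\le e^{-t}$. Fix such a $\xi$, and let $a_j$ be the distance from $x$ to the $j$th ball. Then

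$$a_j\le\big(\|G_j\eta\|-\|G_j\|_F-\sqrt{2\ell_j}\|G_j\|\big)_+,$$

so (F3) gives $E_\eta a_j^2\le2b_je^{-\ell_j}$. Projections are nonexpansive, so $\|u_j-x\|\le\|u_{j-1}-x\|+a_j$. Finally, $\|u_i-x\|$ is at most the $i$th radius plus $\|G_iz-x\|$. Minkowski's inequality gives (20). □

For $a\ge V(0)$, define

$$\Psi_a(t)=a+V(t)+W\big(t,\ \ln(e+V(t)/a)\big).$$

The parameter $a$ is the MSE accepted for typical signals.

**Theorem 3:** In every model (1), the following hold.

1. Every estimator with $q(1)<\infty$ satisfies $q(t)\ge\Psi_a(t)/c$ for all $t\ge1$, where $a=\max\{V(0),q(1)\}$.
2. For every $a\ge V(0)$, some estimator satisfies $q(t)\le c\,\Psi_a(t)$ for all $t\ge1$.

**Proof:** Write $\ell=\ln(e+V(t)/a)$.

For part 1, Lemma 3 gives $a+V(t)\le c\,q(t)$. The set $S=\{\xi:R\le q(1)\}$ has probability at least $1-1/e$. If $\|\theta\|^2\le t$, then

$$\tfrac12\big(\pi(S+\theta)+\pi(S-\theta)\big)\ge e^{-t/2}\pi(S)>e^{-t}.$$

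So there are a point $\xi$ and a sign such that

$$R(\xi)\le q(1),\qquad R(\xi\pm\theta)\le q(t). \tag{21}$$

Let $\theta$ attain $W(t,\ell)$. As in [13], the triangle inequality and a change of measure give

$$\|L\theta\|\le\sqrt{R(\xi\pm\theta)}+\sqrt{R(\xi)\,e^{\|A\theta\|^2}}\le\sqrt{q(t)}+\sqrt{ea+V(t)}.$$

Thus $W(t,\ell)\le c\,q(t)$, which proves part 1.

For part 2, put $r_j=2^j(a+V(1))$, $\ell_j=j+1$ and

$$t_j=\sup\{s:\ V(s)\le r_j,\ W(s,\ell_j)\le r_j\}.$$

Then $t_0\ge1$ and $t_{j+1}\ge2t_j$, so $t_j\ge\ell_j$. Let $G$ attain $V(t_j)$, and let $F$ be the filter in (6) for $(t_j,\ell_j)$. Let $\Pi$ project on the $\ell_j$ leading left singular vectors of $G$, and put $G_j=\Pi F+(I-\Pi)G$. By (5) and (6), this filter satisfies (19) with $b_j=5r_j$, and $\ell_j\|G_j\|^2\le2r_j$. If $t_j=\infty$, take a limit point of the filters constructed for finite levels. Lemma 4 gives $q(t)\le cr_j$ whenever $t\le t_j$.

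Given $t\ge1$, choose $j$ with $16\Psi_a(t)\le r_j<32\Psi_a(t)$. By (7), $\Psi_a(t)\le a+(1+\ell)V(t)\le ae^{3\ell}$, and hence $\ell_j\le11\ell$. Therefore $W(t,\ell_j)\le11W(t,\ell)\le r_j$. This shows that $t\le t_j$ and completes the proof. □

**Theorem 4:** Let $\varepsilon\in(0,1)$. In every model (1), one estimator satisfies

$$q(t)\le\big((2+\varepsilon)\ln t+c_\varepsilon\big)q^*(t)\qquad\text{for all }t\ge1.$$

For every $M>0$, there is a scalar model in which no estimator satisfies $q(t)\le((2-\varepsilon)\ln t+M)q^*(t)$ for all $t\ge1$.

**Proof:** Fix $\beta\le\varepsilon/2$, depending only on $\varepsilon$, for which part 3 of Lemma 3 holds. Put $r_j=(1+\varepsilon)^jV(1)$ and $s_j=\sup\{s:V(s)\le r_j\}$. Then $s_0\ge1$ and $s_{j+1}\ge(1+\varepsilon)s_j$. Let $G_j$ attain $V(s_j)$, taking a limit point if $s_j=\infty$. Apply Lemma 4 with

$$t_j=s_j/\beta,\qquad b_j=r_j/\beta,\qquad\ell_j=(1+\varepsilon)\,j\ln(1+\varepsilon).$$

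For $t\ge1/\beta$, let $i$ be the first index with $t_i\ge t$. Then $\|G_i\|^2\le r_i\le(1+\varepsilon)V(\beta t)$ and $\ell_i\le(1+\varepsilon)\ln t$. By (20),

$$q(t)\le(1+\varepsilon)\big(\sqrt{2(1+\varepsilon)\ln t}+c_\varepsilon\big)^2V(\beta t).$$

For $1\le t\le1/\beta$, monotonicity gives $q(t)\le c_\varepsilon V(1)$. Lemma 3 and a rescaling of $\varepsilon$ prove the first claim.

For the second claim, take $L=1$ and $A=1/\sigma$, and let $\sigma\to\infty$. Least squares gives $q^*\le\sigma^2$, and (7) gives $q^*(1)\le6$. An estimator with the stated bound would have $q(1)\le6M$.

Fix a small $\beta>0$, and apply (21) with $\theta>0$ and $t=\theta^2=2(1-\beta)\sigma^2\ln\sigma^2$. At the point $\xi$, the event $\{|\hat x-\xi|>\beta\theta\}$ has probability at most $6M/(\beta^2t)$, which is below $\sigma^{-2}$ for large $\sigma$. By the Neyman–Pearson lemma, its probability at $\xi\pm\theta$ is at most $\Phi(\Phi^{-1}(\sigma^{-2})+\theta/\sigma)$, where $\Phi$ is the standard normal distribution function. This tends to zero. Therefore

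$$\frac{q(t)}{q^*(t)}\ge(1-o(1))\frac{(1-\beta)^2t}{\sigma^2}=(2-o(1))(1-\beta)^3\ln t,$$

which is a contradiction for small $\beta$. □

### 2.5. Special cases

We now ask when the guarantees of [4] for all probabilities can be delivered by one estimator.

**Corollary 1:** Let $\varepsilon\in(0,1)$. In each case below, one estimator satisfies the stated bound for all $t\ge1$.

1. In every model, $q(t)\le(1+\varepsilon)q^*(t)+c_\varepsilon W(t,1)\ln(et)$.
2. If $C_x$ maps the null space of $H$ into itself, then $q(t)\le(1+\varepsilon)V(t)+c_\varepsilon\big(W(1,1)+\rho(t)\ln(et)\big)$.
3. In every model, the bound in part 2 holds with $2+\varepsilon$ in place of $1+\varepsilon$.

**Proof:** Replacing $V(t+c_\varepsilon)$ by $(1+\varepsilon)V(t)$ costs at most a term $c_\varepsilon W(1,1)$. This follows from concavity for large $t$, and from (7) for bounded $t$.

Case 1 of Lemma 1 uses only $r\ge V$. Hence the proof of Theorem 2 applies to $r=V$ in every model, with $W(t,1)$ in place of $\rho(t)$. Together with Lemma 3, this gives part 1.

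For parts 2 and 3, it remains to show that $V$ and $2V$, respectively, are oracle curves. Use the coordinates of Case 2 of Lemma 1. Let $\Sigma$ have diagonal blocks $\Sigma',\Sigma''$, and let $G$ be the Wiener filter for $\Sigma'\oplus I$. This filter depends only on $A\Sigma A^T$.

In part 2, the ranges of $L'$ and $L''$ are orthogonal. Since $d(\Sigma'\oplus\Sigma'')\le d(\Sigma)$, we get

$$e(G,\Sigma)=\mathrm{Tr}\,P(\Sigma'\oplus\Sigma'')\le V(d(\Sigma)).$$

In part 3, put $s=d(\Sigma)-d(\Sigma')$, and let $v$ be a leading right singular vector of $L''$. Applying (F2) conditionally on $\xi'$ gives

$$e(G,\Sigma)\le2\big(\mathrm{Tr}\,P(\Sigma'\oplus I)+2s\|L''\|^2\big)=2\,\mathrm{Tr}\,P\big(\Sigma'\oplus(I+2svv^T)\big)\le2V(d(\Sigma)).\qquad\square$$

By part 1, the probability need not be selected on any range of levels where $W(t,1)\ln(et)$ is negligible compared with $V(t)$. Part 2 covers white signals and all matrices $H$ of full column rank.

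## 3. EXAMPLE

We show by direct calculation that the assumption in part 2 of Corollary 1 cannot be dropped. Consider two correlated parameters, only the first of which is measured:

$$L=a\begin{pmatrix}\kappa&0\\1&\kappa\end{pmatrix},\qquad A=(a,\ 0),\qquad a=10^{-3},\quad\kappa=10^{-2}.$$

**Theorem 5:** In the model consisting of $N$ independent copies of this system, with $N$ sufficiently large, every estimator has $q(t)>1.15\,V(t)\ge1.15\,q^*(t)$ for some $t\ge1$.

**Proof:** For one copy, put $v_1=(1,0)^T$, $v_2=(1,2/\kappa)^T$ and $\Sigma_k=I+a^{-2}v_kv_k^T$. These two matrices give the same observation covariance, and $d(\Sigma_k)\le t_k\triangleq\|v_k\|^2/(2a^2)$. If $g$ is the second entry of a filter $G$, then

$$0.8\,e(G,\Sigma_1)+0.2\,e(G,\Sigma_2)\ge g^2+0.8(1-g)^2+0.2(3-g)^2\ge1.62.$$

The left side equals $e(G,0.8\Sigma_1+0.2\Sigma_2)$. For $N$ copies it is minimized by a block diagonal Wiener filter, so it is at least $1.62N$.

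Next apply the upper bound in (5) to $N$ copies of the filters $(0,\frac12)^T$ and $(0,1)^T$. This gives

$$V(Nt_1)\le0.501N,\qquad V(Nt_2)\le5.001N.$$

Suppose that $q(t)\le1.15\,V(t)$ for all $t\ge1$. Then Theorem 1 applies to $r(t)=1.15\,V(t+1)$. By the concavity of $V$, it yields

$$1.62\le(1+o(1))\cdot1.15\,(0.8\cdot0.501+0.2\cdot5.001)<1.612+o(1),$$

which is false for large $N$. □

In this model $\rho(t)=O(\sqrt N)$, while $V(t)$ is of order $N+t$. The remainder in (16) is therefore negligible at every level. The loss arises because two atypical signals of very different probabilities produce the same observation statistics but call for different filters. By Corollary 1, the best factor relative to $V$ lies between $1.15$ and $2+o(1)$.

## 4. CONCLUSIONS

Within the tolerances of (16), a concave outage curve is attainable exactly when linear filters that know the observation covariance can attain it. Not selecting the probability costs nothing to first order when no direction dominates the error. It can cost a constant factor in large underdetermined models, and it costs $(2+o(1))\ln\ln(1/\delta)$ in the worst model. The estimators of Theorems 3 and 4 are explicit. Theorem 2 is an existence result with unoptimized constants, and an efficient construction for it remains open.
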